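\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{Coupled Treatment Arms and the Proxy Dimension\\ Needed to Identify Causal Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population may consist of $k$ hidden classes that receive a treatment at different rates and respond to it differently. Mazaheri, Squires and Uhler identify the class probabilities and class-specific effects from two proxies, provided that both proxies have rank $k$. We replace this rank condition with a count of parameters against moments, and prove that the count is correct to within four features in all dimensions. If the count holds, three more features of one proxy and one more of the other identify the mixture of treatment effects in almost every model. If it fails, even the average effect is almost never identified. With the original moments, proxies of dimension $d$ resolve $4d/3-O(1)$ classes instead of $d$, and this is optimal. The gain comes from solving the treatment arms jointly, in a range where no arm can be decomposed on its own. We also give an observable condition, strictly weaker than the original one, under which a joint eigenvalue problem recovers the mixture without any genericity assumption.
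\end{abstract}

\section{INTRODUCTION}

\subsection{Mixtures of Treatment Effects}

A drug that helps half of its patients and harms the rest can have the same average treatment effect (ATE) as a placebo. Telling the two apart is difficult when the groups are hidden, especially if group membership also influences who is treated. \citet{msu} call this the problem of identifying a \emph{mixture of treatment effects} (MTE). They solve it with two proxies of the hidden class.

\paragraph{Formal Setting}
There is a hidden class $U\in[k]$ with $k\ge2$, a treatment $T\in\{0,\dots,m-1\}$ with $m\ge2$, an outcome $Y=Y^{(T)}$, and proxies $X,Z$. The original setting has $m=2$. We assume throughout that $\Pr(u,t)>0$, that $Y^{(t)}\indep T\mid U$, and that
\begin{itemize}
\item[(i)] $Z\indep Y\mid T,U$;
\item[(ii)] $X\indep (Z,T,Y)\mid U$.
\end{itemize}
These are the independences of the level-3 graph of \citet{msu}. The MTE consists of the probabilities $\Pr(u)$ and the means $\mu_{ut}=\E[Y^{(t)}\mid u]$, up to relabeling of the classes. In particular it contains the class effects $\mu_{u1}-\mu_{u0}$.

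The data enter through integrable feature vectors $\vX\in\R^a$, $\vZ\in\R^b$ and $\vY\in\R^c$, which are functions of $X$, $Z$ and $Y$. Each consists of linearly independent functions and begins with the constant $1$. The vector $\vY$ begins with $(1,Y)$, so $c\ge2$. We call $(a,b,c)$ the \emph{format}. A categorical variable with $d$ levels supplies $d$ features. The moments used by \citet{msu} are those with $c=2$.

\subsection{Proxy Richness}

The main theorem of \citet[Theorem 2]{msu} identifies the MTE under (i), (ii) and
\begin{itemize}
\item[(iii)] $\E[\vZ\vX^\top\mid T=t]$ has rank $k$ for every $t$.
\end{itemize}
This requires $k\le\min(a,b)$. The authors point out that the number of moments grows faster with the proxy dimension than the number of parameters does. That suggests a question: how many features does identification really need?

\subsection{Contributions}

We answer this question up to an additive constant, for every $k$, every number of arms and every format. For a binary treatment and $a,b,c\le k$, the deciding inequality is
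\[
k\,(a+2b+2c-3)\le 2abc .
\]
\begin{enumerate}
\item If it holds, the MTE is generically identifiable in the format $(a+3,b+1,c)$. No features need to be added if the inequality is strict and one variable has $k$ features (Theorem~\ref{thm:main}(a,b)).
\item If it fails, not even the ATE is identifiable at a generic model (Theorem~\ref{thm:main}(c)).
\item Condition (iii) can be replaced by a weaker observable condition that comes with an explicit formula for the MTE. With two arms, it generically holds once $a=k$ and $b\ge k/2+1$ (Theorem~\ref{thm:spectral}).
\end{enumerate}
Table~\ref{tab} shows some consequences. Its column for a single arm is a ceiling on every argument that starts by uniquely decomposing the moments of one arm. One arm has $k(a+b+c-2)$ parameters and $abc$ moments, where each dimension is capped at $k$.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
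Format & Condition (iii) & One arm, at most & This paper\\
\midrule
$a=b=d$, $c=2$ & $d$ & $d$ & $4d/3-O(1)$\\
$a\ge k$ & $b$ & $(b-1)(c-1)+1$ & $2(b-1)(c-1)$\\
$a=b=c=d$ & $d$ & $d^2/3+O(d)$ & $2d^2/5-O(d)$\\
$a=b=d$, $c\ge k$ & $d$ & $d^2-2d+2$ & $\lfloor d^2-3d/2+1\rfloor$\\
\bottomrule
\end{tabular}
\caption{Number of classes that can be resolved with a binary treatment. In the last column, rows 1 and 3 are optimal up to the displayed error terms, and rows 2 and 4 up to one class.}
\label{tab}
\end{table}

\subsection{Related Works}

\paragraph{MTEs}
\citet{virk} recast the method of \citet{msu} as an eigenvalue problem, allow $a,b>k$, and prove finite-sample bounds. They still assume that both proxies have rank $k$ in each arm. Theorem~\ref{thm:spectral} extends their spectral formula to models where this fails. \citet{saha} identify class effects from three proxies, each with linearly independent class distributions. \citet{lan} treat randomized experiments in which the class posteriors are learned separately.

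\paragraph{Proximal Causal Inference}
For a categorical confounder, the standard identification results for the ATE also use two proxies of rank $k$ \citep{kuroki,miao}. Our results identify the ATE in formats where one or both of those rank conditions must fail.

\paragraph{Mixtures}
The moments of one arm form a three-way tensor. Uniqueness of its decomposition is the subject of \citet{kruskal} and \citet{allman}, and stronger generic results are due to \citet{strassen}, \citet{co}, \citet{bco} and \citet{ddl}. All are subject to the one-arm ceiling in Table~\ref{tab}. The general dimension bound of \citet{bc} for varieties with symmetry falls short of the parameter count by as many classes as one class has parameters. For $m=c=2$ that loss exceeds the whole range.

\paragraph{Coupled Tensors}
Taken together, the arms form a coupled canonical polyadic decomposition. This is the closest earlier work. \citet{sdl} showed that coupling can improve uniqueness and gave deterministic conditions, and \citet{sddl} gave algorithms. The case $a\ge k$ of Theorem~\ref{thm:main}(b) amounts to their criterion for a shared factor of full rank, combined with the classical trisecant lemma \citep{cc}. Our main new step is to approach the parameter count when no factor has full rank.

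\paragraph{Proof Techniques}
Testing a Jacobian at a special point is standard in this area \citep{strassen}. Our passage from local to global uniqueness uses the view of a tensor as the linear span of its slices, as in \citet{bbcc}. Modified vector bundles on curves are a familiar tool for interpolation problems; see \citet{aly}.

\section{PRELIMINARIES}

\paragraph{Observable Moments}
Coordinates of feature vectors are numbered from $0$. Put
\[
x_u=\E[\vX\mid u],\qquad z_{ut}=\E[\vZ\mid u,t],\qquad y_{ut}=\Pr(u,t)\,\E[\vY\mid u,t].
\]
By (i) and (ii), the observable moments are
\begin{equation}\label{eq:moments}
M_t:=\E\big[\mathbf 1\{T=t\}\,\vX\otimes\vZ\otimes\vY\big]=\sum_{u=1}^k x_u\otimes z_{ut}\otimes y_{ut}.
\end{equation}
The parameter $\theta=(x_u,z_{ut},y_{ut})_{u,t}$ determines the MTE, because $\Pr(u)=\sum_t y_{ut,0}$ and $\mu_{ut}=y_{ut,1}/y_{ut,0}$. Since $x_{u,0}=z_{ut,0}=1$, it has $kD$ free coordinates, where
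\[
D=a-1+m(b+c-1).
\]
Equation~\eqref{eq:moments} defines a polynomial map $\Phi:\C^{kD}\to\C^{mabc}$. The factor $\Pr(u,t)$ could equally be attached to $z_{ut}$. Every uniqueness argument below therefore also applies with $Z$ and $Y$ exchanged.

\paragraph{Generic Identifiability}
A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial in $\theta$. It then holds for Lebesgue-almost every real parameter. The properties we study are unchanged when all $y_{ut}$ are multiplied by one nonzero scalar, so we may ignore the constraint that probabilities sum to one.

For a \emph{generic model} we also require each conditional mean vector to lie in the relative interior of the convex set of attainable means. All nearby parameters with total probability one then come from models too: draw $(U,T)$, and then draw $X$, $Z$ and the potential outcomes independently with the prescribed means.

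The MTE is \emph{generically identifiable} if, for a generic model, every model with at most $k$ classes and the same moments has the same MTE. The competing model need not be generic or satisfy a rank condition. This property is preserved when features are added.

\paragraph{Finite and Unique Formats}
Fix $k$ and $m$. Call a format \emph{finite} if the differential $d\Phi$ is injective at some point, and hence at a generic point. The set $\Phi^{-1}(\Phi(\theta))$ is then finite for generic $\theta$. Indeed, the image of $\Phi$ has dimension $kD$, while the image of the set where $d\Phi$ is not injective has smaller dimension.

Call a format \emph{unique} if, for generic $\theta$, every $\theta'\in\C^{kD}$ with $\Phi(\theta')=\Phi(\theta)$ is a relabeling of $\theta$. Models with fewer classes are included by setting $y'_{ut}=0$ for the missing ones. A unique format therefore makes the MTE generically identifiable.

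\section{COUPLED ARMS}

Write $\bar a=\min(a,k)$, $\bar b=\min(b,k)$ and $\bar c=\min(c,k)$. The condition that replaces (iii) is
\begin{equation}\label{eq:count}
k\,\big(\bar a-1+m(\bar b+\bar c-1)\big)\;\le\; m\,\bar a\,\bar b\,\bar c .
\end{equation}

\begin{thm}\label{thm:main}
Assume (i) and (ii).
\begin{itemize}
\item[(a)] If \eqref{eq:count} holds, the MTE is generically identifiable in each of the formats $(a+3,b+1,c)$ and $(a+3,b,c+1)$.
\item[(b)] If \eqref{eq:count} is strict and $\max(a,b,c)\ge k$, the MTE is generically identifiable in the format $(a,b,c)$.
\item[(c)] If \eqref{eq:count} fails, a generic model of format $(a,b,c)$ lies on a curve of $k$-class models along which the moments are constant and the ATE is strictly increasing.
\end{itemize}
\end{thm}

For categorical variables with $a,b,c$ levels, the moments determine the observed distribution. Part (c) then rules out identification by any method.

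\begin{cor}\label{cor:square}
Let $m=2$, $c=2$ and $a=b=d\ge2$. The MTE is generically identifiable if $k\le\max\{d,(4d-7)/3\}$. If $k\ge(4d-1)/3$, the moments of a generic model do not identify the ATE.
\end{cor}

The next theorem applies to individual models. Take $a=k$ and define the $b\times k$ matrices
\[
K_t=\E[\mathbf 1\{T=t\}\,\vZ\vX^\top],\qquad N_t=\E[\mathbf 1\{T=t\}\,Y\vZ\vX^\top].
\]
For $\lambda\in\C^m$, let $V_\lambda=\{\gamma\in\C^k: N_t\gamma=\lambda_tK_t\gamma\text{ for all }t\}$. Write $\mu_u=(\mu_{ut})_t$ and $e_0=(1,0,\dots,0)^\top$.

\begin{thm}\label{thm:spectral}
Assume (i), (ii) and
\begin{itemize}
\item[(iii$'$)] $\sum_{\lambda\in\C^m}\dim V_\lambda\le k$.
\end{itemize}
Then $\C^k=\bigoplus_\lambda V_\lambda$. If $\Pi_\lambda$ denotes the associated projection onto $V_\lambda$, then
\[
\Pr(\mu_U=\lambda)=\E[\vX]^\top\Pi_\lambda e_0 .
\]
Condition (iii) implies (iii$'$), and (iii$'$) holds generically whenever $b\ge k/m+1$.
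\end{thm}

The formula gives the MTE, with classes merged if they have identical $\mu_u$. If (iii) holds with $a>k$, one can keep $k$ features of $X$, including the constant, for which it still holds. Theorem~\ref{thm:spectral} thus contains the main theorem of \citet{msu}.

\subsection{Main Insight}

The vector $x_u$ in \eqref{eq:moments} is the same in every arm. Each arm brings $abc$ new moments, but the coordinates of $x_u$ have to be determined only once. Each arm may admit a continuum of decompositions while only one choice of the $x_u$ fits all arms.

The difficulty is to show that the equations from different arms are sufficiently independent. We compute $d\Phi$ at a complex point where the coordinates of $z_{ut}$, and some coordinates of $x_u$, are powers of one number $\zeta_u$. Differences of neighboring equations then eliminate the perturbation of $y$. This splits the problem into two smaller linear systems. The first is handled by Lemma~\ref{lem:key}, and the second by polynomial interpolation.

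\subsection{Local Recovery}

Let $\omega=e^{2\pi i/k}$, $\zeta_u=\omega^u$ and $v_u^{n}=(1,\zeta_u,\dots,\zeta_u^{n-1})\in\C^n$.

\begin{lem}\label{lem:key}
Let $1\le r,b\le k$ be integers with
\begin{equation}\label{eq:S1}
\frac kr+\frac k{mb}\le c .
\end{equation}
For generic $y_{ut}\in\C^c$, the only solutions $\alpha_u\in\C^r$, $\beta_{ut}\in\C^b$ of
\begin{equation}\label{eq:key}
\sum_u\big(\alpha_u\otimes v_u^b-v_u^r\otimes\beta_{ut}\big)\otimes y_{ut}=0\qquad\text{for all }t
\end{equation}
are $\alpha_u=\tau_uv_u^r$ and $\beta_{ut}=\tau_uv_u^b$, with $\tau\in\C^k$.
\end{lem}

The proof is in Appendix~\ref{apx:key}.

\begin{prop}\label{prop:local}
Let $1\le r,b\le k$ satisfy \eqref{eq:S1}, and put $q=\lceil k/(mc)\rceil$. If an integer $s\ge1$ satisfies
\begin{equation}\label{eq:S2}
r+s\,(b+1-q)\ge k,
\end{equation}
then the format $(r+s,b+1,c)$ is finite.
\end{prop}

\begin{proof}
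Consider the point
\[
x_u=(v_u^{r+1},\xi_{u1},\dots,\xi_{u,s-1}),\qquad z_{ut}=v_u^{b+1},
\]
with $(\xi,y)$ generic. Put $\xi_{u0}=1$ and $\dot\xi_{u0}=0$. A vector in $\ker d\Phi$ has $\dot x_{u,0}=\dot z_{ut,0}=0$ and satisfies
\begin{equation}\label{eq:kernel}
\sum_u\big(\dot x_u\otimes z_{ut}\otimes y_{ut}+x_u\otimes\dot z_{ut}\otimes y_{ut}+x_u\otimes z_{ut}\otimes\dot y_{ut}\big)=0\qquad\text{for all }t.
\end{equation}

\emph{Step 1: eliminating $\dot y$.}
View \eqref{eq:kernel} as a matrix with entries in $\C^c$. For $0\le i<r$ and $0\le j<b$, subtract entry $(i,j+1)$ from entry $(i+1,j)$. The terms in $\dot y$ cancel. What remains is \eqref{eq:key}, with
\[
\alpha_{u,i}=\dot x_{u,i+1}-\zeta_u\dot x_{u,i},\qquad \beta_{ut,j}=\dot z_{ut,j+1}-\zeta_u\dot z_{ut,j}.
\]
Apply Lemma~\ref{lem:key} and solve these recursions. For some $\tau\in\C^k$,
\begin{equation}\label{eq:along}
\dot x_{u,i}=\tau_u\,i\,\zeta_u^{i-1}\quad(i\le r),\qquad \dot z_{ut,j}=\tau_u\,j\,\zeta_u^{j-1}\quad(j\le b).
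\end{equation}

\emph{Step 2: the remaining system.}
Stack the arms, writing $y_u=(y_{ut})_t\in\C^{mc}$. Put $n_0=r+b$, and $n_i=b$ for $1\le i<s$. Substitute \eqref{eq:along} into \eqref{eq:kernel}. For $0\le i<s$ and every polynomial $g$ of degree at most $n_i$, we obtain
\begin{equation}\label{eq:rest}
\sum_u\Big[\dot\xi_{ui}\,g(\zeta_u)\,y_u+\xi_{ui}\big(\tau_u\,g'(\zeta_u)\,y_u+g(\zeta_u)\,\dot y_u\big)\Big]=0 .
\end{equation}
The case $i=0$ comes from rows $0,\dots,r$, and the case $i\ge1$ from row $r+i$.

This is a linear system in $(\tau,\dot\xi,\dot y)$ whose coefficients are polynomials in $(\xi,y)$. If it has only the zero solution for one choice of $(\xi,y)$, the same is true generically. That one choice need not satisfy the conclusion of Lemma~\ref{lem:key}.

\emph{Step 3: one choice.}
Partition $[k]$ into $mc$ sets $I_\ell$ of size at most $q$. For $u\in I_\ell$, let $y_u$ be the $\ell$th coordinate vector. By \eqref{eq:S1} we have $q\le b$. By \eqref{eq:S2} there is then a second partition $J_0,\dots,J_{s-1}$ of $[k]$ with $|J_i|\le n_i+1-q$. Empty parts are allowed in both partitions. For $i\ge1$, set $\xi_{ui}=\mathbf 1\{u\in J_i\}$.

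Fix $\ell$ and let $P(\zeta)=\prod_{u\in I_\ell}(\zeta-\zeta_u)$. Take $g=Pf$ with $\deg f\le n_i-q$. Coordinate $\ell$ of \eqref{eq:rest} becomes
\[
\sum_u\xi_{ui}f(\zeta_u)\rho_u=0,\qquad
\rho_u=\begin{cases}\tau_uP'(\zeta_u),&u\in I_\ell,\\ \dot y_{u,\ell}P(\zeta_u),&u\notin I_\ell.\end{cases}
\]
The polynomial $f$ can take arbitrary values at the points indexed by $J_i$. The equations with $i\ge1$ therefore give $\rho=0$ on $J_1\cup\dots\cup J_{s-1}$, and those with $i=0$ then give $\rho=0$ on $J_0$. So $\tau_u=0$ for $u\in I_\ell$, and $\dot y_{u,\ell}=0$ for $u\notin I_\ell$.

Coordinate $\ell$ of \eqref{eq:rest} now says that $\sum_{u\in I_\ell}(\dot\xi_{ui}+\xi_{ui}\dot y_{u,\ell})g(\zeta_u)=0$ whenever $\deg g\le b$. Since $|I_\ell|\le b$, each coefficient vanishes. Taking $i=0$ gives $\dot y_{u,\ell}=0$ on $I_\ell$, and taking $i\ge1$ gives $\dot\xi_{ui}=0$ there. As $\ell$ was arbitrary, all unknowns vanish. Together with \eqref{eq:along}, this shows that $\ker d\Phi=0$ for generic $(\xi,y)$.
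\end{proof}

\subsection{MTE Recovery}

A finite format leaves finitely many candidates. One more feature of $X$ selects the true one. Let $w_u=(z_{ut}\otimes y_{ut})_t$, an $m$-tuple of $b\times c$ matrices.

\begin{lem}\label{lem:rankone}
Let $k\le m(b-1)(c-1)$ and let $\theta$ be generic. If all $m$ matrices in $\sum_u\lambda_uw_u$ have rank at most one, then $\lambda\in\C^k$ has at most one nonzero entry. In particular, the $w_u$ are linearly independent.
\end{lem}

\begin{proof}
Fix $z$ such that, within each arm, every set of at most $b$ of the $z_{ut}$ is independent. Let $S$ be the support of $\lambda$. If $2\le|S|\le b$, the $t$th matrix has rank $\dim\operatorname{span}\{y_{ut}:u\in S\}$, which is at least two for generic $y$.

If $|S|>b$, the linear map $y\mapsto\sum_u\lambda_uw_u$ is surjective. Tuples of matrices of rank at most one have codimension $m(b-1)(c-1)\ge k$, and so does their preimage. Up to scale, $\lambda$ ranges over a set of dimension at most $k-1$. The union of the preimages therefore has positive codimension and misses a generic $y$.
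\end{proof}

\begin{lem}\label{lem:global}
Let $k\le m(b-1)(c-1)$. The format $(k,b,c)$ is unique. If a format $(a,b,c)$ is finite, then $(a+1,b,c)$ is unique.
\end{lem}

\begin{proof}
Let $\theta$ be generic and $\Phi(\theta')=\Phi(\theta)$. Feature $i$ of $X$ gives the slice
\[
S_i=\sum_ux_{u,i}w_u=\sum_ux'_{u,i}w'_u .
\]
Let $W$ and $W'$ be the spans of the $w_u$ and of the $w'_u$. It suffices to show $W\subseteq W'$. In that case the $w'_u$ form a basis of $W$, since $\dim W=k$. By Lemma~\ref{lem:rankone}, after relabeling, each $w'_u$ is a multiple of $w_u$. The slice $S_0$ gives $w'_u=w_u$, and the other slices give $x'_u=x_u$. Finally, $w_u$ determines $z_{ut}$ and $y_{ut}$, because $z_{ut,0}=1$ and $y_{ut}\ne0$.

In the format $(k,b,c)$ the matrix $(x_{u,i})$ is invertible. The slices therefore span $W$, and $W\subseteq W'$.

In the format $(a+1,b,c)$, fix generic values for all parameters except the last coordinates $(x_{u,a})_u$. The slices $S_0,\dots,S_{a-1}$ allow only finitely many spaces $W'$. Each one that does not contain $W$ meets $W$ in a proper subspace. The map $(x_{u,a})_u\mapsto S_a$ is an isomorphism onto $W$, so for almost every choice of the last coordinates, $S_a$ avoids these subspaces. As $S_a\in W'$, this forces $W\subseteq W'$. The set of $\theta$ at which uniqueness fails is thus null. It is also constructible, so it lies in a proper algebraic subset.
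\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By discarding features, we may assume $a,b,c\le k$. Rewrite \eqref{eq:count} as
\begin{equation}\label{eq:count2}
a\,(mbc-k)\ge k\,\big(m(b+c-1)-1\big).
\end{equation}
The right side is positive and $a\le k$. Hence $mbc-k\ge m(b+c-1)-1$, which gives
\begin{equation}\label{eq:small}
k\le m(b-1)(c-1)+1\le mb(c-1).
\end{equation}
In particular $b\ge2$. Define
\[
h=b-\frac k{mc}>0,\qquad r_0=\frac{kb}{ch},\qquad r=\lceil r_0\rceil,\qquad s=a+2-r .
\]
We have $k/r_0+k/(mb)=c$, so $r$ satisfies \eqref{eq:S1}. By \eqref{eq:small}, $r_0\le k$ and hence $r\le k$.

Put $\kappa=b/h$, so that $k/(ch)=m(\kappa-1)$ and $r_0/h=m\kappa(\kappa-1)$. Inequality \eqref{eq:count2} reads $a\ge r_0+k/h-(m+1)(\kappa-1)$. Therefore
\[
r_0+\frac{k-r_0}h\le a+m(\kappa-1)\Big(1+\frac1m-\kappa\Big)\le a+\frac1{4m}.
\]
It follows that $s>a+1-r_0>(k-r_0)/h\ge0$. Since $b+1-q>h$, we get
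\[
r+s(b+1-q)\ge r_0+sh>k,
\]
which is \eqref{eq:S2}. By Proposition~\ref{prop:local}, the format $(a+2,b+1,c)$ is finite. By \eqref{eq:small} and Lemma~\ref{lem:global}, the format $(a+3,b+1,c)$ is unique. Exchanging $Z$ and $Y$ gives the other format.
\end{proof}

\subsection{Recovery with One Rich Variable}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Again assume $a,b,c\le k$. If $a=k$, strictness in \eqref{eq:count} is equivalent to $k\le m(b-1)(c-1)$, and Lemma~\ref{lem:global} applies. By symmetry it remains to treat $c=k$. Strictness then means
\begin{equation}\label{eq:richY}
mk+(a-1)+m(b-1)<mab .
\end{equation}
Together with $a\le k$, this implies $a,b\ge2$ and $k\le(a-1)b$.

We claim the following for generic $\theta$. If nonzero vectors $x^*$ and $z_t^*$ satisfy
\begin{equation}\label{eq:star}
x^*\otimes z_t^*=\sum_u\lambda_{ut}\,x_u\otimes z_{ut}\qquad\text{for all }t,
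\end{equation}
then there is one class $v$ such that $\lambda_{ut}=0$ for all $u\ne v$ and all $t$.

The claim is unaffected by rescaling the $z_{ut}$, so we treat them as unconstrained vectors. Fix a generic $x$, and let $S_t\neq\emptyset$ be the support of $(\lambda_{ut})_u$. If $2\le|S_t|\le a$, the right side of \eqref{eq:star} has rank at least two for generic $z$. So each $S_t$ is a singleton or has more than $a$ elements.

Suppose that every $|S_t|>a$. For fixed $(\lambda,x^*,z^*)$, equation \eqref{eq:star} confines $z$ to an affine subspace of codimension $mab$. This subspace is unchanged if $x^*$ and each $z_t^*$ are rescaled and $\lambda$ is rescaled to match. The subspaces thus form a family of dimension at most $mk+(a-1)+m(b-1)$. By \eqref{eq:richY}, they miss a generic $z$.

Hence some $S_t$ is a singleton $\{v\}$, and $x^*$ is proportional to $x_v$. Reduce the first factor of \eqref{eq:star} modulo $x_v$. In every arm this gives a linear relation among $k-1$ generic rank-one tensors in a space of dimension $(a-1)b\ge k$. Such tensors are independent, because rank-one tensors span the space. This proves the claim. The same reduction shows that the $k$ tensors $x_u\otimes z_{ut}$ of each arm are independent.

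Now let $\Phi(\theta')=\Phi(\theta)$. For each $t$, the $y_{ut}$ form a basis of $\C^k$. The slices of $M_t$ along its third index therefore span $W_t=\operatorname{span}_u\{x_u\otimes z_{ut}\}$, which has dimension $k$. It follows that the $x'_u\otimes z'_{ut}$ are also a basis of $W_t$. Apply the claim to each class of $\theta'$. Since all zeroth coordinates equal one, a single relabeling gives $x'_u=x_u$ and $z'_{ut}=z_{ut}$ for all $u,t$. Independence then gives $y'_{ut}=y_{ut}$.
\end{proof}

\subsection{Recovery by Joint Eigenvalues}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Let $A$ be the $k\times k$ matrix with rows $x_u^\top$, and let $B_t$ have columns $\Pr(u,t)z_{ut}$. Then $K_t=B_tA$ and
\begin{equation}\label{eq:pencil}
N_t-\lambda_tK_t=B_t\operatorname{diag}(\mu_{1t}-\lambda_t,\dots,\mu_{kt}-\lambda_t)\,A .
\end{equation}
The kernel of $A$ lies in every $V_\lambda$, so (iii$'$) forces $A$ to be invertible. Let $\gamma_1,\dots,\gamma_k$ be the columns of $A^{-1}$. By \eqref{eq:pencil},
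\begin{equation}\label{eq:incl}
V_\lambda\supseteq\operatorname{span}\{\gamma_u:\mu_u=\lambda\}.
\end{equation}
The dimensions on the right sum to $k$. So (iii$'$) gives equality for every $\lambda$, and hence the direct sum. We have $e_0=\sum_u\gamma_u$ because $x_{u,0}=1$, and $\E[\vX]^\top\gamma_u=\Pr(u)$. This proves the formula.

Under (iii), $A$ is invertible and each $B_t$ is injective. Equation \eqref{eq:pencil} then gives equality in \eqref{eq:incl}, so (iii$'$) holds.

Finally, let $k\le m(b-1)$ and let $\theta$ be generic, so that $A$ is invertible. If $0\ne\gamma\in V_\lambda$, each $b\times2$ matrix
\[
(K_t\gamma,\;N_t\gamma)=\sum_u(x_u^\top\gamma)\,z_{ut}\otimes(y_{ut,0},y_{ut,1})
\]
has rank at most one. By Lemma~\ref{lem:rankone} with $c=2$, $\gamma$ is a multiple of some $\gamma_u$. Since $K_t\gamma_u\ne0$ for all $t$, we get $\lambda=\mu_u$. Again \eqref{eq:incl} is an equality, and (iii$'$) holds.
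\end{proof}

\section{THE LIMITS OF IDENTIFIABILITY}\label{sec:limits}

When \eqref{eq:count} fails, there are too many parameters to recover them all. This alone does not rule out a single target such as the ATE. We use the symmetries of \eqref{eq:moments} to show that if the ATE were determined at generic models, every parameter would be.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
First assume $a,b,c\le k$, so that $kD>mabc$. Let $\widetilde\Phi$ be the map \eqref{eq:moments} with the zeroth coordinates of $x_u$ and $z_{ut}$ left free. Put
\[
R_{ut}=x_u\otimes z_{ut}\otimes y_{ut},\qquad p_{ut}=(R_{ut})_{000},\qquad \mu_{ut}=y_{ut,1}/y_{ut,0}.
\]
The ATE is the rational function $\psi=\sum_{u,t}p_{ut}(\mu_{u1}-\mu_{u0})$.

Call a rational function $f$ \emph{determined} if $df$ vanishes on $\ker d\widetilde\Phi$ at a generic point. Determined functions form a vector space. This space is closed under permuting the arms. It is also closed under applying one invertible matrix to all $x_u$, to all $z_{ut}$ of one arm, or to all $y_{ut}$ of one arm. The reason is that each of these substitutions changes $\widetilde\Phi$ by an invertible linear map.

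Suppose that $\psi$ is determined. The following functions are then determined in turn.
\begin{enumerate}
\item $\sum_{u,t}p_{ut}\mu_{u1}$: double every $y_{u1,1}$ in $\psi$, and subtract $\psi$.
\item $\sum_up_{u0}\mu_{u1}$: double every $z_{u0}$ in the previous function, and subtract that function.
\item $\sum_u\rho_u\mu_{u1}$, where $\rho_u$ is the entry of $R_{u0}$ in any fixed position: permute the coordinates of the $x_u$, $z_{u0}$ and $y_{u0}$.
\item $\sum_u\rho_u\mu_{u1}/(1-j\mu_{u1})$ for any scalar $j$: replace $y_{u1,0}$ by $y_{u1,0}-jy_{u1,1}$.
\end{enumerate}
At a generic point, every vector in $\ker d\widetilde\Phi$ therefore satisfies
\[
\sum_u\left[\frac{\dot\rho_u\,\mu_{u1}}{1-j\mu_{u1}}+\frac{\rho_u\,\dot\mu_{u1}}{(1-j\mu_{u1})^2}\right]=0,\qquad j=1,\dots,2k .
\]
After clearing denominators, the left side is a polynomial in $j$ of degree less than $2k$, so it vanishes identically. The $\mu_{u1}$ are distinct and nonzero. Uniqueness of partial fractions gives $\dot\rho_u=0$ for every $u$.

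Thus every entry of every $R_{u0}$ is determined. By permuting the arms, the same holds for every $R_{ut}$. The map to $(R_{ut})_{u,t}$ has generic rank at least $kD$, since these tensors determine a generic normalized $\theta$. So $d\widetilde\Phi$ has rank at least $kD>mabc$, which is impossible.

Hence $\psi$ is not determined, and the generic rank of $(d\widetilde\Phi,d\psi)$ exceeds that of $d\widetilde\Phi$. Consider the nonempty Zariski-open set where both ranks are maximal and all zeroth coordinates are nonzero. It is invariant under the rescalings that preserve every $R_{ut}$, so it contains a generic normalized $\theta$. At a real point of this set, the constant rank theorem gives a smooth real curve along which $\widetilde\Phi$ is constant and $\psi$ has positive derivative. Rescale the curve so that $x_{u,0}=z_{ut,0}=1$. The total probability is a sum of moments and stays equal to one. Near a generic model, the curve therefore consists of models.

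For a general format, truncate the vectors to their first $\bar a$, $\bar b$ and $\bar c$ coordinates, and denote the results by $\bar x_u$, $\bar z_{ut}$ and $\bar y_{ut}$. Generically there are matrices $G,H_t,J_t$ with
\[
x_u=G\bar x_u,\qquad z_{ut}=H_t\bar z_{ut},\qquad y_{ut}=J_t\bar y_{ut}\qquad\text{for all }u,
\]
because whenever coordinates were removed, the $k$ truncated vectors form a basis of $\R^k$. The top square block of each matrix is the identity. Move the truncated vectors along the curve above and hold these matrices fixed. The full moments are fixed linear images of the truncated moments, so they stay constant while the ATE increases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
If $k\le d$, then \eqref{eq:count} reads $k(3k+1)\le4k^2$ and is strict, so Theorem~\ref{thm:main}(b) applies. If $d<k\le(4d-7)/3$, then $d\ge10$, and
\[
k\le\frac{4(d-1)(d-2)}{3d-4},\qquad k+\lceil k/4\rceil\le2d-2 .
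\]
These are \eqref{eq:S1} and \eqref{eq:S2} for $(r,s,b)=(d-2,1,d-1)$. So $(d-1,d,2)$ is finite, and Lemma~\ref{lem:global} shows that $(d,d,2)$ is unique. If $k\ge(4d-1)/3$, then $k>d$ and $k(3d+1)>4d^2$, so Theorem~\ref{thm:main}(c) applies.
\end{proof}

\section{DISCUSSION}

\paragraph{The Hierarchy}
\citet{msu} separate the identifiability of mixtures, MTEs and ATEs by varying the causal graph. Section~\ref{sec:limits} shows that, for generic models of their level-3 graph, varying the proxy dimensions produces no such separation locally. A format that determines the ATE to first order also determines every parameter in \eqref{eq:moments} to first order.

\paragraph{Arms in Place of Features}
Additional treatment levels can compensate for a poor proxy. Suppose $X$ has $k$ levels while $Z$ and $Y$ are binary. Condition (iii) allows two classes. Theorem~\ref{thm:spectral} generically allows as many classes as there are arms.

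\paragraph{Genericity}
Theorem~\ref{thm:main} allows a null set of exceptions, and some are unavoidable. For example, identical arms carry no more information than one arm. Theorem~\ref{thm:spectral} has no exceptions, and its hypothesis is a property of the moments. Like the original theorem, both results take $k$ as given.

\paragraph{Open Problems}
When no variable has $k$ features, we locate the threshold only to within four features. In Corollary~\ref{cor:square}, at most two values of $k$ are undecided for each $d$. When one variable has $k$ features, only equality in \eqref{eq:count} is undecided. Appendix~\ref{apx:analysis} gives a root-$n$ estimator throughout the range of Theorem~\ref{thm:main}(a,b), but we do not know how to compute it efficiently in general.

\begin{thebibliography}{99}\small

\bibitem[Allman et~al.(2009)]{allman}
Allman, E.~S., Matias, C., and Rhodes, J.~A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37.

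\bibitem[Atanasov et~al.(2019)]{aly}
Atanasov, A., Larson, E., and Yang, D. (2019). Interpolation for normal bundles of general curves. \emph{Memoirs of the AMS}, 257.

\bibitem[Atkinson(1972)]{atkinson}
Atkinson, F.~V. (1972). \emph{Multiparameter Eigenvalue Problems}. Academic Press.

\bibitem[Ballico et~al.(2013)]{bbcc}
Ballico, E., Bernardi, A., Catalisano, M.~V., and Chiantini, L. (2013). Grassmann secants, identifiability, and linear systems of tensors. \emph{Linear Algebra and its Applications}, 438:121--135.

\bibitem[Blomenhofer and Casarotti(2023)]{bc}
Blomenhofer, A.~T. and Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv preprint.

\bibitem[Bocci et~al.(2014)]{bco}
Bocci, C., Chiantini, L., and Ottaviani, G. (2014). Refined methods for the identifiability of tensors. \emph{Annali di Matematica Pura ed Applicata}, 193.

\bibitem[Chiantini and Ciliberto(2002)]{cc}
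Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. \emph{Transactions of the AMS}, 354.

\bibitem[Chiantini and Ottaviani(2012)]{co}
Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. \emph{SIAM J. Matrix Anal. Appl.}, 33.

\bibitem[Domanov and De~Lathauwer(2015)]{ddl}
Domanov, I. and De~Lathauwer, L. (2015). Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL. \emph{SIAM J. Matrix Anal. Appl.}, 36.

\bibitem[Huybrechts and Lehn(2010)]{hl}
Huybrechts, D. and Lehn, M. (2010). \emph{The Geometry of Moduli Spaces of Sheaves}, 2nd edition. Cambridge University Press.

\bibitem[Kruskal(1977)]{kruskal}
Kruskal, J.~B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications}, 18:95--138.

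\bibitem[Kuroki and Pearl(2014)]{kuroki}
Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika}, 101.

\bibitem[Lan et~al.(2026)]{lan}
Lan, H., Kallus, N., and Chou, W. (2026). Treatment effect modification by latent classes. arXiv:2610.10851.

\bibitem[Mazaheri et~al.(2024)]{msu}
Mazaheri, B., Squires, C., and Uhler, C. (2024). Synthetic potential outcomes and causal mixture identifiability. arXiv:2405.19225.

\bibitem[Miao et~al.(2018)]{miao}
Miao, W., Geng, Z., and Tchetgen~Tchetgen, E.~J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.

\bibitem[Saha et~al.(2026)]{saha}
Saha, A., Bates, S., and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

\bibitem[S{\o}rensen and De~Lathauwer(2015)]{sdl}
S{\o}rensen, M. and De~Lathauwer, L. (2015). Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms, Part I: Uniqueness. \emph{SIAM J. Matrix Anal. Appl.}, 36:496--522.

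\bibitem[S{\o}rensen et~al.(2015)]{sddl}
S{\o}rensen, M., Domanov, I., and De~Lathauwer, L. (2015). Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms, Part II: Algorithms. \emph{SIAM J. Matrix Anal. Appl.}, 36:1015--1045.

\bibitem[Strassen(1983)]{strassen}
Strassen, V. (1983). Rank and optimal computation of generic tensors. \emph{Linear Algebra and its Applications}, 52/53.

\bibitem[Virk et~al.(2026)]{virk}
Virk, H., Mazaheri, B., and Wu, Y. (2026). The spectral structure of latent treatment effects. arXiv:2607.10926.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{apx:key}

The solutions listed in the lemma always satisfy \eqref{eq:key}. The absence of further solutions is a Zariski-open condition on $y$, so one good choice of $y$ suffices. We take the $y_{ut}$ to be evaluation functionals on an elliptic curve.

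\subsection{Facts about Vector Bundles}

The \emph{slope} of a vector bundle on a smooth complex projective curve is its degree divided by its rank. A bundle is \emph{semistable} if no nonzero subsheaf has larger slope. It is \emph{stable} if every nonzero proper subsheaf has smaller slope. Besides Riemann--Roch and Serre duality, we use the following standard facts \citep[Chapter 1 and Theorem 3.1.4]{hl}.
\begin{itemize}
\item[(F1)] A nonzero bundle has a unique largest subsheaf of maximal slope, and this subsheaf is semistable.
\item[(F2)] A semistable bundle has a filtration whose factors are stable of the same slope. These Jordan--H\"older factors are unique up to order. A nonzero map between stable bundles of equal slope is an isomorphism.
\item[(F3)] A tensor product of semistable bundles is semistable, and its slope is the sum of their slopes.
\end{itemize}

\subsection{Two Semistable Bundles}

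Let $E$ be a complex elliptic curve and $\eta\in E$ a point of order exactly $k$. Put $P_u=u\eta$ for $u\in[k]$, and let $\pi:E\to E/\langle\eta\rangle$ be the quotient map. Choose pairwise non-isomorphic line bundles $Q_0,\dots,Q_{m-1}$ of degree zero that are pullbacks along $\pi$. This is possible because $\pi^*$ has finite kernel on line bundles of degree zero. The fibers of $Q_t$ at $P_1,\dots,P_k$ are canonically the same line, which we identify with $\C$.

Let $\cV=\bigoplus_tQ_t^{\oplus b}$. Define subsheaves through their local sections:
\begin{align*}
\cA&=\{f\in\cO_E^{\oplus r}:\ v_u^r\cdot f(P_u)=0\text{ for all }u\},\\
\cB&=\Big\{(g_t)_t\in\cV:\ \sum_tv_u^b\cdot g_t(P_u)=0\text{ for all }u\Big\}.
\end{align*}
The dot denotes the bilinear pairing. Each sheaf is defined by one condition at each of $k$ points. They are therefore bundles of degree $-k$, with slopes $-k/r$ and $-k/(mb)$.

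We show that $\cB$ is semistable. Let a generator $\sigma$ of $\mathbb Z/k$ act on sections of $\cV$ by
\[
(\sigma g)_{t,j}(P)=\omega^jg_{t,j}(P+\eta),\qquad 0\le j<b .
\]
The condition on $\sigma g$ at $P_u$ is the condition on $g$ at $P_{u+1}$, with indices taken modulo $k$. So the action preserves $\cB$. By uniqueness, it also preserves the subsheaf $\cF\subseteq\cB$ given by (F1). The group acts freely on $E$, so $\cF$ is the pullback of a bundle on $E/\langle\eta\rangle$. Hence $k$ divides $\deg\cF$.

The bundle $\cV$ is semistable of degree zero, so $\deg\cF\le0$. Suppose $\deg\cF=0$. By (F2), $\cF$ contains a stable bundle of slope zero. This bundle maps nontrivially to some summand $Q_t$ of $\cV$, and is thus isomorphic to $Q_t$. Because the $Q_t$ are pairwise non-isomorphic, its inclusion in $\cV$ is given by a nonzero constant vector $\nu\in\C^b$ in block $t$. The image lies in $\cB$, so $v_u^b\cdot\nu=0$ for every $u$. The $v_u^b$ span $\C^b$ since $b\le k$, and this is a contradiction.

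Therefore $\deg\cF\le-k$. The slope of $\cF$ is at most $-k/\operatorname{rank}\cF\le-k/(mb)$, so $\cB$ is semistable. The same argument, with the single line bundle $\cO_E$ and with $r$ in place of $b$, shows that $\cA$ is semistable.

\subsection{Completing the Proof}

By (F3), $\cA\otimes\cB$ is semistable. Choose a line bundle $L$ of degree $c$ such that $L^{-1}$ is not one of its finitely many Jordan--H\"older factors. By \eqref{eq:S1}, the slope of $\cA\otimes\cB$ is at least $-c$.

If the slope exceeds $-c$, semistability rules out a nonzero map $\cA\otimes\cB\to L^{-1}$. If it equals $-c$, such a map would be surjective and would make $L^{-1}$ a Jordan--H\"older factor. So no such map exists. The canonical bundle of $E$ is trivial, and Serre duality gives
\[
H^1(E,\cA\otimes\cB\otimes L)=0 .
\]

Put $\cW=\cO_E^{\oplus r}\otimes\cV\otimes L$. The quotient $\mathcal T=\cW/(\cA\otimes\cB\otimes L)$ is supported at $P_1,\dots,P_k$. By the vanishing above, the map
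\begin{equation}\label{eq:surj}
H^0(\cW)=\bigoplus_t\C^r\otimes\C^b\otimes H^0(Q_t\otimes L)\longrightarrow\bigoplus_u\mathcal T_{P_u}
\end{equation}
is surjective. Each $H^0(Q_t\otimes L)$ has dimension $c$. Trivialize the fiber of $L$ at each $P_u$, and let $y_{ut}\in H^0(Q_t\otimes L)^*\cong\C^c$ be evaluation at $P_u$.

Suppose $(\alpha,\beta)$ solves \eqref{eq:key} for this $y$. Regard
\[
\phi_u=\big(\alpha_u\otimes v_u^b-v_u^r\otimes\beta_{ut}\big)_t
\]
as a linear functional on the fiber of $\cW$ at $P_u$. For local sections $f$ of $\cA$ and $g$ of $\cB$, evaluated at $P_u$,
\[
\phi_u(f\otimes g)=(\alpha_u\cdot f)\sum_tv_u^b\cdot g_t-(v_u^r\cdot f)\sum_t\beta_{ut}\cdot g_t=0 .
\]
So $\phi_u$ defines a functional on $\mathcal T_{P_u}$. Equation \eqref{eq:key} says precisely that $\sum_u\phi_u$ vanishes on $H^0(\cW)$. Since \eqref{eq:surj} is surjective, every $\phi_u$ is zero. That is, $\alpha_u\otimes v_u^b=v_u^r\otimes\beta_{ut}$ for all $u$ and $t$. Hence $\alpha_u=\tau_uv_u^r$ and $\beta_{ut}=\tau_uv_u^b$ for some scalar $\tau_u$. \qed

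\section{Analysis}\label{apx:analysis}

\subsection{Computing the Joint Eigenvalues}

The spaces $V_\lambda$ come from a rectangular multiparameter eigenvalue problem; see \citet{atkinson} for the classical square case. For $m=2$ it reduces to intersecting two plane curves.

Let $F(\lambda)$ be the $2b\times k$ matrix that stacks $N_0-\lambda_0K_0$ and $N_1-\lambda_1K_1$. Under (iii$'$), it has rank $k$ outside a finite set. For generic $k\times2b$ matrices $G_1,G_2$, put $f_i(\lambda)=\det(G_iF(\lambda))$. These are nonzero polynomials of degree at most $k$. Every irreducible component of $\{f_1=0\}$ contains a point where $F$ has rank $k$, and a generic $G_2$ makes $f_2$ nonzero at that point. So $f_1$ and $f_2$ are coprime.

By B\'ezout's theorem they have at most $k^2$ common zeros, which can be found with resultants. These zeros include every $\lambda$ with $V_\lambda\ne0$. Computing $V_\lambda=\ker F(\lambda)$ at each of them supplies the formula of Theorem~\ref{thm:spectral}.

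\subsection{Sampling Error}

Work in one of the unique formats obtained in the proof of Theorem~\ref{thm:main}(a,b), at a generic model $\theta$. Suppose that the feature products in \eqref{eq:moments} have finite variances. Let $\widehat M$ be their averages over $n$ independent observations. Let $\hat\theta$ minimize $\|\Phi(\theta')-\widehat M\|$ over a compact set containing $\theta$.

A unique format has an image of dimension $kD$, so $d\Phi$ is injective at $\theta$ and at its relabelings. Away from these points, $\|\Phi(\theta')-\Phi(\theta)\|$ is bounded below on the compact set by a positive constant. Hence there is a constant $C$ such that the distance from any $\theta'$ in that set to the nearest relabeling of $\theta$ is at most $C\|\Phi(\theta')-\Phi(\theta)\|$. Moreover,
\[
\|\Phi(\hat\theta)-\Phi(\theta)\|\le2\|\widehat M-\Phi(\theta)\|=O_P(n^{-1/2}).
\]
The class probabilities and effects are smooth functions of $\theta$, so they are estimated with error $O_P(n^{-1/2})$ up to relabeling. The constant depends on the model and can be large near the exceptional set.

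\end{document}
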